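\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\mc}{\mathcal}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newenvironment{proofof}[1]{\medskip\par\noindent{\it Proof of #1:\ }}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Security Exponents of Optimal Privacy Amplification in the Limit of Nearly Perfect Keys}
\author{Claude}
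\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security exponent of privacy amplification with the best hash function for a given source is not known in general under the trace distance, nor at low rates under the purified distance. We determine both in the limit of nearly perfect raw keys, the counterpart of the very noisy limit in channel coding. The source is memoryless and lies within $O(\eps)$ of a uniform key that is independent of a full-rank quantum adversary. It leaks at first order in $\eps$, and the extraction rate is $\log|\mc X|-r\eps^2$ with $r$ fixed but arbitrary. Our results give the exponents to leading order as $\eps\to0$. Under the trace distance the answer is a new formula that combines two R\'enyi orders. Whenever it is positive, it is strictly smaller than the converse obtained by smoothing. It equals the exponent of random binning if the raw key has no first-order bias, and exceeds it otherwise. Under the purified distance and the relative entropy, two-universal hashing is optimal for every $r$, on both sides of the critical rate. The converses hold for all hash functions. They rest on an attack that guesses the raw key and then checks the guesses with a polynomial test. The exact exponent of a fixed source remains open.
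\end{abstract}

\section{Introduction}

Privacy amplification turns a partially secret string into a shorter key that is almost uniform and almost independent of an adversary~\cite{BBCM,Renner}. For a memoryless source $\rho_{XE}$ and an extraction rate $R<H(X|E)$, the insecurity of the best hash function decays exponentially. Li, Yao and Hayashi~\cite{LYH} proved a converse based on smoothing. Together with Hayashi's achievability bound~\cite{Hayashi2015}, it gives the exponent under the purified distance and the relative entropy when $R$ is above a critical rate. They asked what the exponent is under the trace distance, which is the standard criterion in cryptography, and what happens below the critical rate.

Under the trace distance, the optimal exponent is known to lie between
\begin{equation}\label{eq:known}
E_{\rm un}(R)=\max_{0\le s\le1/2}s\big(\bar H_{\frac1{1-s}}(X|E)-R\big)
\quad\text{and}\quad
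E_{\rm sm}(R)=\sup_{s\ge0}s\big(H_{1+s}(X|E)-R\big),
\end{equation}
where $\bar H_\alpha$ and $H_\alpha$ are the two sandwiched R\'enyi conditional entropies. Two-universal hashing achieves $E_{\rm un}$~\cite{Hayashi2013,Dupuis}, and $E_{\rm sm}$ is the smoothing converse~\cite[Lemma~2]{LYH}; see also~\cite{RT}. Recently, Regula and Cheng~\cite{RC} and Cheng, Gao, Li and Qiu~\cite{CGLQ} proved that $E_{\rm un}$ is the exact exponent of random binning, and~\cite{RC} covers all strongly $4$-universal families. These theorems do not constrain a function designed for the source, and such a function can do better. Without side information it attains $E_{\rm sm}$ at high rates~\cite{Hayashi2013}, and for some binary sources expurgation improves on universal hashing at low rates~\cite{Watanabe}. With noisy side information the two bounds in~\eqref{eq:known} generally differ even at high rates, and this is so already for a uniform bit seen through a binary symmetric channel. The entropy-loss bound for extractors~\cite{RTS} does not help, because it chooses the source after the hash family.

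In channel coding, very noisy channels form one of the few classes whose reliability function is known on both sides of the critical rate, to leading order in the signal strength~\cite{Gallager}. We solve the corresponding case of privacy amplification against a quantum adversary. The raw key has a bias of order $\eps$, which may vanish. The adversary's states differ from a full-rank state by terms of order $\eps$, which do not all vanish. We hash $n$ letters to $n\log|\mc X|-rT$ nats, where $T=n\eps^2$, and we let $\eps\to0$ with $T/\log n\to\infty$. The bias enters through a number $A\ge0$ and the leakage through an explicit increasing function $K(\alpha)$. We prove that the smallest trace distance over all hash functions is $\exp(-T\sE_{\rm tr}(r)+o(T))$, where
\[
\sE_{\rm tr}(r)=\max_{0\le s\le1/2}s\Big(r-(1+s)A-K\big(\tfrac1{1-s}\big)\Big)
\]
(cf.\ Theorem~\ref{thm:trace}). The bias is charged at the R\'enyi order $1+s$, as in $E_{\rm sm}$, and the leakage at the order $1/(1-s)$, as in $E_{\rm un}$. It follows that there are fixed sources for which neither bound in~\eqref{eq:known} is the optimal exponent, even above the critical rate (cf.\ Corollary~\ref{cor:fixed}). In the same limit we determine the exponents under the purified distance and the relative entropy for every $r$ (cf.\ Theorem~\ref{thm:pur}). There, two-universal hashing remains optimal below the critical rate.

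The main work is in the converse. The smoothing bound sees only those strings that, given the side information, are heavier than a whole bin. The error of random binning comes from much lighter strings, and a well-designed function might cancel their contribution with other strings of the same bin. To rule this out, we let the adversary set aside a small fraction of the systems, guess the raw key from the others, and check the guesses with a polynomial of even degree. The mean of this test is zero in the ideal state and is almost nonnegative for every string. Hence no cancellation is possible.

We do not determine the exponent of a fixed source exactly. Our formulas give its leading term in $\eps$, and they concern rates within $O(\eps^2)$ of $\log|\mc X|$. This window contains $H(X|E)$ and the critical rate.

Section~\ref{sec:prelim} fixes the notation and the class of sources. Section~\ref{sec:verify} constructs the test. Section~\ref{sec:trace} treats the trace distance, and Section~\ref{sec:pur} the purified distance and the relative entropy. Section~\ref{sec:concl} discusses what remains open.

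\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Alphabets and Hilbert spaces are finite, logarithms are natural, and $|u|^+=\max\{u,0\}$. For states we write $d(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $P=\sqrt{1-F^2}$. Spectral projections are written $\{Y\ge Y'\}$. The pinching onto the eigenspaces of $\omega$ is $\mc E_\omega$. A tensor power $\omega^{\ox n}$ has at most polynomially many distinct eigenvalues. A function on $\mc X^n$ has \emph{degree at most $k$} if it is a sum of functions of at most $k$ coordinates each.

\begin{proposition}\label{prop:facts}
Let $\rho,\sigma,\omega$ be states with $\omega>0$.
\begin{enumerate}[(i)]
\item Pinching inequality~\cite{Hayashi2002}: if the projections $G_1,\dots,G_v$ sum to $\1$ and $Y\ge0$, then $Y\le v\sum_iG_iYG_i$.
\item If $G$ is a projection, $g=\tr\sigma G$ and $g'=\tr\rho G$, then
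\[
|\sqrt{g'}-\sqrt g|\le\sqrt2P(\rho,\sigma),\qquad
\|G(\rho-\sigma)G\|_1\le\sqrt2P(\rho,\sigma)(\sqrt g+\sqrt{g'}).
\]
\item Hypothesis testing~\cite{Audenaert}: for $0\le\theta\le1$, the projection $\Pi=\{\rho\ge e^L\omega\}$ satisfies $\tr\omega\Pi\le e^{-L}$ and $\tr\rho(\1-\Pi)\le e^{\theta L}\tr\rho^{1-\theta}\omega^\theta$.
\item H\"older's and McCarthy's~\cite{McCarthy} inequalities: let $0\le s\le\frac12$ and $\alpha=\frac1{1-s}$. Then $\|Y\|_1\le\|\omega^{-s/2}Y\omega^{-s/2}\|_\alpha$, and $\EE\|\sum_i\pm Y_i\|_\alpha^\alpha\le\sum_i\|Y_i\|_\alpha^\alpha$ for independent uniform signs.
\item Hypercontractivity~\cite[Chapter~10]{ODonnell}: for $\nu\ge2$ there is $C=C(\nu,|\mc X|)$ such that, if $\min_xp(x)\ge\frac1{2|\mc X|}$, every function $U$ of degree at most $k$ satisfies $\|U\|_{L^\nu(p^n)}\le C^k\|U\|_{L^1(p^n)}$.
\end{enumerate}
\end{proposition}

For (ii), take purifications with $\|\psi-\phi\|^2=2-2F\le2P^2$ and write $\psi\psi^*-\phi\phi^*=(\psi-\phi)\psi^*+\phi(\psi-\phi)^*$.

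\subsection{Entropies and information divergences}

The sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
\[
D_\alpha(\rho\|\omega)=\frac{\log Q_\alpha(\rho\|\omega)}{\alpha-1},\qquad
Q_\alpha(\rho\|\omega)=\tr\big(\omega^{\frac{1-\alpha}{2\alpha}}\rho\,\omega^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
\]
It is nondecreasing in $\alpha$, and $D_1=D$ is the relative entropy. In particular, for states,
\begin{equation}\label{eq:chi}
P(\rho,\omega)^2\le D_{1/2}(\rho\|\omega)\le D(\rho\|\omega)\le Q_2(\rho\|\omega)-1=\|\omega^{-1/4}(\rho-\omega)\omega^{-1/4}\|_2^2 .
\end{equation}
We set $H_\alpha(X|E)=-D_\alpha(\rho_{XE}\|\1_X\ox\rho_E)$ and $\bar H_\alpha(X|E)=-\min_{\omega}D_\alpha(\rho_{XE}\|\1_X\ox\omega_E)$.

\subsection{Nearly perfect keys}

\begin{definition}\label{def:np}
A family of states $\rho_{XE}=\sum_xp(x)\proj x\ox\rho^x$ on fixed systems, indexed by $\eps>0$, is \emph{nearly perfect} if, as $\eps\to0$,
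\[
\rho_E\to\sigma>0,\qquad |\mc X|\,p(x)=1+\eps a_x+o(\eps),\qquad \rho^x=\rho_E+\eps\Delta_x+o(\eps),
\]
and the operators $\Delta_x$ are not all zero.
\end{definition}

These conditions force $\sum_xa_x=0$, $\sum_x\Delta_x=0$ and $\tr\Delta_x=0$. The $\Delta_x$ need not commute with each other or with $\sigma$. In an eigenbasis of $\sigma$ with eigenvalues $\sigma_i$, define
\begin{equation}\label{eq:AK}
A=\frac1{2|\mc X|}\sum_xa_x^2,\qquad
K(\alpha)=\frac\alpha{2|\mc X|}\sum_{x,i,j}g_\alpha(\sigma_i,\sigma_j)\,|\bra i\Delta_x\ket j|^2,
\end{equation}
where
\[
g_\alpha(u,w)=\frac{w^{1/\alpha-1}-u^{1/\alpha-1}}{(\alpha-1)(u^{1/\alpha}-w^{1/\alpha})}
\]
is extended by continuity to $u=w$ and to $\alpha=1$. This kernel defines the metric induced by $D_\alpha$~\cite{TF}. We abbreviate
\[
\Psi(\lambda)=\lambda K\big(\tfrac1{1-\lambda}\big).
\]
For $\lambda\in[0,1)$ and $\alpha=\frac1{1-\lambda}$, the \emph{tilted states} are
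\begin{equation}\label{eq:tilt}
\tau^x=\frac{(\rho_E^{-\lambda/2}\rho^x\rho_E^{-\lambda/2})^\alpha}{Q_\alpha(\rho^x\|\rho_E)} .
\end{equation}
The following Taylor expansions are proved in the Appendix.

\begin{proposition}\label{prop:local}
For a nearly perfect family, the following hold as $\eps\to0$.
\begin{enumerate}[(i)]
\item The numbers $\eps^{-2}D_\alpha(\rho^x\|\rho_E)$ converge, and the average of their limits over $x\in\mc X$ is $K(\alpha)$. The function $K$ is analytic, positive and strictly increasing on $[1,\infty)$.
\item There is a linear map $\mc L$ with $\tau^x=\rho_E+\eps\mc L(\Delta_x)+o(\eps)$.
\item $\eps^{-2}\log\tr(\tau^x)^{1+\theta}\rho_E^{-\theta}\to\chi_x(\theta)$, where $\chi_x$ is analytic, $\chi_x(0)=0$, and the average of $\chi_x'(0)$ over $x\in\mc X$ is $\Psi'(\lambda)$.
\item $\log\sum_xp(x)^{1+s}=-s\log|\mc X|+\eps^2s(1+s)A+o(\eps^2)$.
\item Both $H_\alpha(X|E)$ and $\bar H_\alpha(X|E)$ equal $\log|\mc X|-\eps^2(\alpha A+K(\alpha))+o(\eps^2)$, uniformly for $\alpha$ in compact subsets of $[1,\infty)$.
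\end{enumerate}
\end{proposition}

\section{Checking guesses with a weak observation}\label{sec:verify}

Fix $m\in\mathbb N$ and $\delta\in(0,1)$, and put $t=m\delta^2$. A vector $v\in[-1,1]^m$ is observed through independent signs $y_1,\dots,y_m$ with means $\delta v_i$. Their density with respect to the uniform distribution is $L_v(y)=\prod_i(1+\delta v_iy_i)$. Below, $\EE_y$ refers to the uniform distribution, $\ip uv=\frac1m\sum_iu_iv_i$ is the \emph{overlap}, and $u\circ v$ is the entrywise product.

Consider a finite family of vectors $v_x\in[-1,1]^m$, and positive operators $W_x$ and $W$ on a common Hilbert space. Define
\begin{equation}\label{eq:xi}
\xi=\EE_y\Big\|\sum_xL_{v_x}(y)W_x-W\Big\|_1,\qquad w=\tr W+\sum_x\tr W_x .
\end{equation}
Thus $\xi$ measures the distance between a mixture of signals and pure noise. The next theorem bounds $\xi$ from below in terms of a part of the mixture, whatever the other part may be.

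\begin{theorem}\label{thm:verify}
For every $\eta\in(0,1]$ there are $\delta_0,t_0>0$, depending only on $\eta$, such that the following hold when $\delta\le\delta_0$ and $t\ge t_0$.
\begin{enumerate}[(a)]
\item For every $u\in[-1,1]^m$,
\[
\sum_{x:\,|\ip u{v_x}|\ge\eta}\tr W_x\le e^{\eta t}\xi+e^{-t/\eta}w .
\]
\item Let $\mc C$ be a set of at most $e^{t/\eta}$ indices, each with $\ip{v_x}{v_x}\ge\eta$. If $B_x\ge0$ and $\sum_{x\in\mc C}B_x^2\le\1$, then
\[
\sum_{x\in\mc C}\tr B_xW_x\le e^{\eta t}\xi+e^{-t/\eta}w .
\]
\end{enumerate}
\end{theorem}

Part (a) checks one guess. Its additive error $e^{-t/\eta}$ is far smaller than the false-alarm probability $e^{-O(t)}$ of an ordinary hypothesis test. Part (b) checks many guesses at once. The quadratic constraint in (b) is of the kind that Regula and Cheng~\cite{RC} found to govern $4$-universal hashing. Here the observation $y$ supplies the randomness that the hash family supplies there.

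The proof uses three lemmas. For $u\in\mathbb R^m$ let $u^S=\prod_{i\in S}u_i$ and $\Sigma_l(u)=\sum_{|S|=l}u^S$. The first lemma says that $\Sigma_l$ is almost nonnegative when $l$ is even. This use of positivity goes back to the bounds of Welch and Delsarte~\cite{Welch,Delsarte}.

\begin{lemma}\label{lem:sym}
Let $u\in[-1,1]^m$, $\bar u=\frac1m\sum_iu_i$ and $1\le l\le m$.
\begin{enumerate}[(i)]
\item If $q\ge\max\{|\bar u|,\sqrt{l/m}\}$, then $|\Sigma_l(u)|\le(5q)^lm^l/l!$.
\item If $l$ is even, then $\Sigma_l(u)\ge\frac{m^l}{l!}\big[(\bar u/2)^l-2(36\,l/m)^{l/2}\big]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The number $\Sigma_l(u)$ is the coefficient of $z^l$ in $\prod_i(1+zu_i)$. This product has modulus at most $\exp(m|z\bar u|+m|z|^2/2)$. Cauchy's estimate on $|z|=l/(mq)$ gives $|\Sigma_l(u)|\le(mq/l)^le^{3l/2}$, which implies (i).

For (ii), first let $u\in\{\pm1\}^m$ and $z=m\bar u$. Then $(j+1)\Sigma_{j+1}=z\Sigma_j-(m-j+1)\Sigma_{j-1}$. Hence $l!\,\Sigma_l$ is the characteristic polynomial, evaluated at $z$, of an $l\times l$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j(m-j+1)}\le\sqrt{lm}$. Its roots are real and have modulus at most $2\sqrt{lm}$. So $l!\,\Sigma_l\ge(z/2)^l$ if $|z|\ge4\sqrt{lm}$, and $|l!\,\Sigma_l|\le(6\sqrt{lm})^l$ otherwise. In both cases (ii) holds. A general $u$ is the mean of a vector of independent signs. Since $\Sigma_l$ is multilinear, (ii) follows by Jensen's inequality.
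\end{IEEEproof}

The second lemma shows that the tests for almost orthogonal guesses add up like independent random variables. It is an elementary variant of the iterated noncommutative Khintchine inequality~\cite{HP}.

\begin{lemma}\label{lem:moment}
Let $1\le k\le m/2$, $q'\ge\sqrt{2k/m}$ and $N(5q')^k\le1$. Let $u_1,\dots,u_N\in[-1,1]^m$ satisfy $|\ip{u_a}{u_b}|\le q'$ for $a\ne b$, and let $B_a\ge0$ satisfy $\sum_aB_a^2\le\1$. Put
\begin{equation}\label{eq:Phi}
\Phi(y)=\frac{\sqrt{(2k)!}}{m^k}\sum_a\Sigma_{2k}(u_a\circ y)\,B_a .
\end{equation}
Then $\EE_y\Phi(y)^{2\nu}\le(2^{6k\nu})^{2\nu}\,\1$ for every integer $\nu\ge1$.
\end{lemma}

\begin{IEEEproof}
Let $\ket{u^{(j)}}=\sum_{|S|=j}u^S\ket S$. For $j+l=2k$ put
\[
\Xi_j=\frac{\sqrt{(2k)!}}{m^k}\sum_aB_a\ox\ket{u_a^{(j)}}\bra{u_a^{(l)}} .
\]
Suppose $l\ge k$. The sum over $a$ equals $Y_1Y_2$, where $Y_1=\sum_aB_a\ox\ket{u_a^{(j)}}\bra a$ and $Y_2=\1\ox\sum_a\ket a\bra{u_a^{(l)}}$. We have $Y_1Y_1^*=\sum_aB_a^2\ox\proj{u_a^{(j)}}\le m^j/j!$. The matrix $Y_2Y_2^*$ has entries $\Sigma_l(u_a\circ u_b)$, so its norm is at most $2m^l/l!$ by Lemma~\ref{lem:sym}(i). Thus $\|\Xi_j\|^2\le2\binom{2k}j$. The case $l<k$ follows by taking adjoints. The $\Xi_j$ have orthogonal initial spaces and orthogonal ranges, so $\Xi=\sum_j\Xi_j$ has norm at most $2^{k+1}$.

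Let $\phi(y)=\sum_S\hat\phi(S)y^S$ and $\psi(y)=\sum_S\hat\psi(S)y^S$ be vector-valued polynomials of degree at most $2k\nu$. Then
\[
\EE_y\bra{\phi(y)}\Phi(y)\ket{\psi(y)}=\sum_{V,S,S'}\bra{\hat\phi(V\cup S)}\,\Xi_{S,S'}\,\ket{\hat\psi(V\cup S')},
\]
where $V,S,S'$ are pairwise disjoint, $|S|+|S'|=2k$, and $\Xi_{S,S'}$ is a block of $\Xi$. Let $U$ be a uniformly random subset of $\{1,\dots,m\}$. The indicator of $S\cap S'=\emptyset$ equals $4^k\Pr\{S\subseteq U,\ S'\subseteq U^c\}$. For fixed $U$ and $V$, the sum over $S\subseteq U\setminus V$ and $S'\subseteq U^c\setminus V$ is a matrix element of $\Xi$. A set of size at most $2k\nu$ can be split into $V$ and $S$ in at most $2^{2k\nu}$ ways. The Cauchy--Schwarz inequality in $V$ therefore gives
\[
\big|\EE_y\bra\phi\Phi\ket\psi\big|\le4^k\,2^{k+1}\,2^{2k\nu}\|\phi\|_{L^2}\|\psi\|_{L^2}\le2^{6k\nu}\|\phi\|_{L^2}\|\psi\|_{L^2}.
\]
For a constant vector $\psi_0$, apply this with $\psi=\Phi^{j-1}\psi_0$ and $\phi=\Phi^j\psi_0$ for $j=1,\dots,\nu$. We obtain $\|\Phi^\nu\psi_0\|_{L^2}\le(2^{6k\nu})^\nu\|\psi_0\|$, which is the claim.
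\end{IEEEproof}

\begin{lemma}\label{lem:core}
For $q,\eta\in(0,1]$ there is $q'=q'(q,\eta)>0$ such that the following holds when $\delta$ is small and $t$ is large, depending only on $q$ and $\eta$. Let $u_1,\dots,u_N\in[-1,1]^m$ with $N\le e^{t/\eta}$ and $|\ip{u_a}{u_b}|\le q'$ for $a\ne b$. If $B_a\ge0$ and $\sum_aB_a^2\le\1$, then
\begin{equation}\label{eq:core}
\sum_a\ \sum_{x:\,|\ip{u_a}{v_x}|\ge q}\tr B_aW_x\le e^{\eta t}\xi+e^{-t/\eta}w .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We choose the constants in the following order. Take an integer $\nu$ with $\nu\eta/4\ge3+1/\eta$. Take $\kappa>0$ so small that, for large $t$, the integer $k=\lceil\kappa t\rceil$ satisfies $2k\le t$ and $2^{6k\nu}(2/q)^{2k}\le e^{\eta t/2}$. Define $q'$ by $(5q')^\kappa=e^{-1/\eta}$. Since $2k/m\le\delta^2$, Lemma~\ref{lem:moment} applies once $\delta\le q'$. Let $\Phi$ be given by~\eqref{eq:Phi}, and let $Y(y)=\sum_xL_{v_x}(y)W_x-W$.

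We have $\EE_y\Phi=0$ and
\[
\EE_yL_v\Phi=\frac{t^k}{\sqrt{(2k)!}}\sum_a\frac{(2k)!}{m^{2k}}\Sigma_{2k}(u_a\circ v)B_a .
\]
The first factor is at least $1$, because $2k\le t$. Also $0\le\tr B_aW_x\le\tr W_x$. So Lemma~\ref{lem:sym}(ii) gives
\begin{equation}\label{eq:signal}
\sum_{a,x}\Big(\frac{\ip{u_a}{v_x}}2\Big)^{2k}\tr B_aW_x\le|\EE_y\tr\Phi Y|+2N(6\delta)^{2k}w .
\end{equation}

Split $\Phi(y)$ spectrally at the modulus $h=2^{6k\nu}e^{\eta t/4}$. The part of modulus at most $h$ contributes at most $h\xi$ to $|\EE_y\tr\Phi Y|$. The other part lies between $-h^{1-\nu}|\Phi|^\nu$ and $h^{1-\nu}|\Phi|^\nu$. Since $\EE_yL_v^2\le e^t$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:moment} yield
\[
\EE_yL_{v_x}\tr|\Phi|^\nu W_x\le e^{t/2}(2^{6k\nu})^\nu\tr W_x,
\]
and the same bound holds for $W$ with $L_0=1$. Hence
\[
|\EE_y\tr\Phi Y|\le h\xi+h\,e^{t/2-\nu\eta t/4}w .
\]
Insert this in~\eqref{eq:signal} and multiply by $(2/q)^{2k}$. For $\delta\le1/6$, the left side of~\eqref{eq:core} is then at most
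\[
e^{\eta t}\xi+e^{-t-t/\eta}w+2e^{\eta t+t/\eta}(6\delta)^{2\kappa t}w .
\]
This proves~\eqref{eq:core} for small $\delta$ and large $t$.
\end{IEEEproof}

\begin{proofof}{Theorem~\ref{thm:verify}}
Part (a) is Lemma~\ref{lem:core} with $N=1$, $B_1=\1$ and $q=\eta$.

For (b), we group the vectors into clusters with almost orthogonal centers. Give $x\in\mc C$ the weight $\mu(x)=\tr B_xW_x$, and assume $\mu(\mc C)>0$. Set $q_0=\eta$ and $q_{j+1}=\min\{q'(q_j,\eta/4),\,q_j^2/2\}$, and let
\[
\mc B_j(x)=\{x'\in\mc C:\ |\ip{v_x}{v_{x'}}|\ge q_j\}.
\]
These sets contain $x$ and increase with $j$. The indices with $\mu(x)\ge\frac12e^{-t/\eta}\mu(\mc C)$ carry at least half of the weight. Let $j_0=\lceil8/\eta^2\rceil$. For large $t$, each of these indices has some $j<j_0$ with
\begin{equation}\label{eq:growth}
\mu(\mc B_{j+1}(x))\le e^{\eta t/4}\mu(\mc B_j(x)),
\end{equation}
since otherwise $\mu(\mc B_{j_0}(x))>\mu(\mc C)$. Fix $j<j_0$ such that~\eqref{eq:growth} holds on a set $\mc C'$ of weight at least $\mu(\mc C)/(2j_0)$. Let $\mc A$ be a maximal subset of $\mc C'$ whose pairwise overlaps have modulus less than $q_{j+1}$. The sets $\mc B_{j+1}(a)$ with $a\in\mc A$ cover $\mc C'$. Therefore
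\begin{equation}\label{eq:cover}
\sum_{a\in\mc A}\mu(\mc B_j(a))\ge\frac{e^{-\eta t/4}}{2j_0}\mu(\mc C).
\end{equation}

Suppose that $x$ lies in $\ell$ of the sets $\mc B_j(a)$. Summing over these $a$ with suitable signs, we get $\ell q_j\le\ip{v_x}{\sum\pm v_a}\le(\ell+\ell^2q_j^2/2)^{1/2}$. So $\ell\le2/q_j^2$. Consequently the operators
\[
B_a'=\frac{q_j}{\sqrt2}\Big(\sum_{x\in\mc B_j(a)}B_x^2\Big)^{1/2}
\]
satisfy $\sum_aB_a'^2\le\1$. The square root is operator monotone, so $B_a'\ge q_jB_x/\sqrt2$ for $x\in\mc B_j(a)$. Lemma~\ref{lem:core}, with the parameters $q_j$ and $\eta/4$, now gives
\[
\frac{q_j}{\sqrt2}\sum_{a\in\mc A}\mu(\mc B_j(a))\le e^{\eta t/4}\xi+e^{-4t/\eta}w .
\]
Together with~\eqref{eq:cover}, this proves (b) for large $t$. Only the finitely many values $q_0,\dots,q_{j_0}$ were used, and they depend only on $\eta$.
\end{proofof}

\section{Security exponent under the trace distance}\label{sec:trace}

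For a string $\bx\in\mc X^n$ write $\rho^{\bx}=\rho^{x_1}\ox\cdots\ox\rho^{x_n}$. A function $f:\mc X^n\to\{1,\dots,M\}$ produces the state $\rho^f$, which we compare with the ideal state $\rho^{\rm id}$:
\[
\rho^f=\sum_{\bx}p^n(\bx)\proj{f(\bx)}_Z\ox\rho^{\bx},\qquad
\rho^{\rm id}=\frac{\1_Z}M\ox\rho_E^{\ox n}.
\]
We minimize the insecurity over all $f$. A public random seed cannot improve on this minimum. Unless stated otherwise, limits are taken along an arbitrary sequence of triples $(\eps,n,M)$ such that
\begin{equation}\label{eq:regime}
\eps\to0,\qquad T:=n\eps^2,\qquad \frac T{\log n}\to\infty,\qquad \log M=n\log|\mc X|-rT+o(T),
\end{equation}
where $r\ge0$ is fixed.

\subsection{Main results}

\begin{theorem}\label{thm:trace}
For every nearly perfect family and every $r\ge0$, in the limit~\eqref{eq:regime},
\begin{equation}\label{eq:main}
\lim\frac{-1}T\log\min_fd(\rho^f,\rho^{\rm id})=\sE_{\rm tr}(r):=\max_{0\le s\le1/2}s\Big(r-(1+s)A-K\big(\tfrac1{1-s}\big)\Big).
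\end{equation}
\end{theorem}

The exponent is positive exactly when $r>A+K(1)$, which corresponds to $R<H(X|E)$. To compare it with~\eqref{eq:known}, fix $\eps$ and $R$, and take $M=\lceil e^{nR}\rceil$. Let $E^*(R)$ denote either the limit inferior or the limit superior of $-\frac1n\log\min_fd(\rho^f,\rho^{\rm id})$ as $n\to\infty$.

\begin{corollary}\label{cor:fixed}
For a nearly perfect family and $R=\log|\mc X|-r\eps^2$, we have $E^*(R)=\eps^2\sE_{\rm tr}(r)+o(\eps^2)$. If $r>A+K(1)$, then moreover:
\begin{enumerate}[(i)]
\item $E^*(R)<E_{\rm sm}(R)$ for all sufficiently small $\eps$;
\item if $A>0$, then $E^*(R)>E_{\rm un}(R)$ for all sufficiently small $\eps$;
\item if $A=0$, then $E^*(R)/E_{\rm un}(R)\to1$ as $\eps\to0$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For each $\eps$, choose $n$ with $n\eps^3\ge\log n$ at which the normalized logarithm is within $\eps^3$ of $E^*(R)$, or exceeds $1$ if $E^*(R)=\infty$. Theorem~\ref{thm:trace} then gives the first claim. By Proposition~\ref{prop:local}(v),
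\begin{align*}
\lim\eps^{-2}E_{\rm un}(R)&=\max_{0\le s\le1/2}s\big(r-\tfrac A{1-s}-K(\tfrac1{1-s})\big),\\
\liminf\eps^{-2}E_{\rm sm}(R)&\ge\sup_{s\ge0}s\big(r-(1+s)A-K(1+s)\big).
\end{align*}
For $r>A+K(1)$, the first maximum and the maximum in~\eqref{eq:main} are positive, so they are attained at $s>0$. There $1+s<\frac1{1-s}$. Since $K$ is strictly increasing, (i)--(iii) follow.
\end{IEEEproof}

In the proofs below, $\eta>0$ is small and fixed while the limit~\eqref{eq:regime} is taken, and it tends to zero afterwards. Inequalities are meant to hold eventually along the sequence. The constants in $O(\eta)$ do not depend on $\eta$, $\eps$, $n$ or $f$. A string is \emph{balanced} if every letter occurs in it with frequency within $\eta$ of $1/|\mc X|$.

\subsection{Achievability}

Without side information, it pays to put strings of different probabilities into separate bins~\cite{Hayashi2013}. With side information this alone is insecure, because the adversary's state depends on the composition of the string. We therefore pad each group of bins with ordinary strings so that all statistics of low degree are restored. The padding comes from a duality argument of the kind used for $k$-wise independent distributions~\cite{OZ}.

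\begin{proofof}{Theorem~\ref{thm:trace}, achievability}
Fix $s\in(0,\frac12]$ and $\alpha=\frac1{1-s}$. Let $h(\bx)=T^{-1}\log(|\mc X|^np^n(\bx))$. Proposition~\ref{prop:local}(iv) and Chernoff's bound give, for fixed $\theta>0$,
\[
p^n\{h>A+u\}\le e^{-\theta(u-\theta A-o(1))T}.
\]
The unbalanced strings have probability at most $e^{-T/\eta}$, since $T/n\to0$. Let $S_0$ consist of the balanced strings with $h\le A+\eta$. For $j\ge1$, let $S_j$ consist of those with $A+j\eta<h\le A+(j+1)\eta$. Let $\mc J$ be the set of $j\ge1$ with $p^n(S_j)\ge e^{-T/\eta}$, and let $S_*$ be the complement of $S_0\cup\bigcup_{j\in\mc J}S_j$. There are constants $C_\eta$ and $\zeta\in(0,\eta]$, depending on $\eta$, such that
\[
|\mc J|\le C_\eta,\qquad p^n(S_*)\le C_\eta e^{-T/\eta},\qquad p^n(S_0^c)\le e^{-4\zeta T}.
\]
For $j\in\mc J$, reserve a group of $M_j=\lceil Me^{2\zeta T}p^n(S_j)\rceil$ bins. Since $\log M/T\to\infty$, the fraction $\pi_j=M_j/M$ lies between $e^{2\zeta T}p^n(S_j)$ and twice this number. Thus $\sum_{j\in\mc J}\pi_j\le2e^{-2\zeta T}$. The remaining $M_0=\pi_0M$ bins form group $0$.

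\emph{Step 1: padding.} Norms and expectations in this step refer to $p^n$. For $j\in\mc J$ let $\phi_j=1_{S_0^c}-1_{S_j}/\pi_j$. Then $\|\phi_j\|_1\le2e^{-2\zeta T}$ and $\|\phi_j\|_\infty\le e^{T/\eta}$. So $\|\phi_j\|_{\nu/(\nu-1)}\le e^{-\zeta T}$ for a large constant $\nu\ge2$. Let $C$ be the constant of Proposition~\ref{prop:facts}(v). Take $k=\lfloor\kappa T\rfloor$, with $\kappa>0$ so small that $2C^k\le e^{\zeta T}$. If $U$ has degree at most $k$, then
\[
\EE|U|1_{S_0^c}\le e^{-2\zeta T}\|U\|_2\le\tfrac12\|U\|_1,
\qquad\text{and hence}\qquad
|\EE\,\phi_jU|\le e^{-\zeta T}C^k\|U\|_1\le\EE|U|1_{S_0}.
\]
By the Hahn--Banach theorem there is a real function $\psi_j$ supported on $S_0$, with $|\psi_j|\le1$ and $\EE\,\psi_jU=\EE\,\phi_jU$ for all such $U$. Define
\[
g_j=1_{S_j}+\pi_j(1_{S_0}+\psi_j)\quad(j\in\mc J),\qquad g_0=1-\sum_{j\in\mc J}g_j .
\]
These functions are nonnegative and sum to $1$. Each $g_j$, including $g_0$, vanishes outside $S_0\cup S_j\cup S_*$. For $j\in\mc J$ we have $g_j-\pi_j=\pi_j(\psi_j-\phi_j)$. So for every $j\in\mc J\cup\{0\}$, the function $g_j-\pi_j$ is orthogonal to all functions of degree at most $k$. In particular $\EE g_j=\pi_j$.

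Now choose $f$ at random. Independently for each $\bx$, pick group $j$ with probability $g_j(\bx)$, and then pick a uniform bin in this group.

\emph{Step 2: the mean of $\rho^f$.} Consider the map $U\mapsto\rho_E^{-1/4}\big(\sum_xp(x)U(x)\rho^x\big)\rho_E^{-1/4}$ from $L^2(p)$ to the Hilbert--Schmidt operators. It sends $1$ to the unit vector $\rho_E^{1/2}$. It sends the functions of mean zero into the orthogonal complement of this vector, with norm at most $C'\eps$ for a constant $C'$. Its $n$-th tensor power therefore has norm at most $(C'\eps)^{k+1}$ on the functions orthogonal to those of degree at most $k$. By Proposition~\ref{prop:facts}(iv),
\begin{equation}\label{eq:bias}
\|\EE_f\rho^f-\rho^{\rm id}\|_1=\sum_j\Big\|\sum_{\bx}p^n(\bx)(g_j(\bx)-\pi_j)\rho^{\bx}\Big\|_1\le(C_\eta+1)(C'\eps)^{\kappa T}\le e^{-T/\eta}.
\end{equation}

\emph{Step 3: fluctuations.} The strings in $S_*$ contribute at most $2p^n(S_*)$ to $\|\rho^f-\EE_f\rho^f\|_1$. For a bin $z$ in group $j$, let $Y_z$ be the contribution of the other strings to the block $z$ of $\rho^f-\EE_f\rho^f$. Symmetrization and Proposition~\ref{prop:facts}(iv) give
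\[
\EE_f\|Y_z\|_1\le2\Big(\sum_{\bx\notin S_*}\frac{g_j(\bx)}{M_j}\,p^n(\bx)^\alpha\,Q_\alpha(\rho^{\bx}\|\rho_E^{\ox n})\Big)^{1/\alpha}.
\]
The strings in this sum are balanced, so $Q_\alpha^{1/\alpha}\le e^{(\Psi(s)+O(\eta))T}$ by Proposition~\ref{prop:local}(i). Those with $g_j(\bx)>0$ satisfy $Mp^n(\bx)\le\mu_j:=e^{(A+(j+2)\eta-r)T}$. Using $\EE g_j=\pi_j$, we find that the bins of group $j$ contribute at most $2\pi_j\mu_j^se^{(\Psi(s)+O(\eta))T}$ in total. For $j\in\mc J$,
\[
\pi_j\mu_j^s\le e^{O(\eta)T}\sum_{\bx\in S_j}p^n(\bx)(Mp^n(\bx))^s\le e^{(s(1+s)A-sr+O(\eta))T}.
\]
The last bound also holds for $\pi_0\mu_0^s$, by the definition of $\mu_0$. Together with~\eqref{eq:bias}, this gives
\[
\EE_f\|\rho^f-\rho^{\rm id}\|_1\le e^{-(sr-s(1+s)A-\Psi(s)-O(\eta))T}+(2C_\eta+1)e^{-T/\eta}.
\]
Letting $\eta\to0$ and optimizing $s$ shows that the limit inferior in~\eqref{eq:main} is at least $\sE_{\rm tr}(r)$. The value $s=0$ is covered by $d\le1$.
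\end{proofof}

\subsection{Converse}\label{sec:converse}

We first describe the attack, in a form that is used again in Section~\ref{sec:pur}. Fix $\beta\ge0$ and $\lambda\in[0,\frac12]$. The \emph{tilted source} has the distribution $\tilde p\propto p^{1+\beta}$ and the states~\eqref{eq:tilt}. We write $\Psi,\Psi'$ for $\Psi(\lambda),\Psi'(\lambda)$, and put
\begin{equation}\label{eq:cost}
c=\beta^2A+\lambda\Psi'-\Psi .
\end{equation}
The adversary sets aside a set $J$ of $m=\lceil\eta n\rceil$ positions. On the complement $\bar J$, define
\[
\omega=\rho_E^{\ox\bar J},\qquad
\tau^{\bx}=\bigotimes_{i\in\bar J}\tau^{x_i},\qquad
W_{\bx}=p^n(\bx)\,\mc E_\omega\Big(\bigotimes_{i\in\bar J}\rho^{x_i}\Big).
\]
The next lemma shows that the true source behaves like the tilted one with probability about $e^{-cT}$. It is a form of the change of measure behind the strong converse exponent~\cite{MO}, written with the distributions of Nussbaum and Szko\l a~\cite{NS}.

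\begin{lemma}\label{lem:tilt}
For every such $J$ there are a set $\mc T\subseteq\mc X^n$ with $\tilde p^n(\mc T)\to1$ and
$|\mc T|\le|\mc X|^ne^{-((1+\beta)^2A-2\eta)T}$, and projections $\Pi_{\bx}$ on $E^{\bar J}$, such that the following hold for all $\bx\in\mc T$.
\begin{enumerate}[(i)]
\item The substring $\bx_J$ is balanced, and $p^n(\bx)\ge|\mc X|^{-n}e^{((1+2\beta)A-\eta)T}$.
\item $\tr\tau^{\bx}\Pi_{\bx}\ge1-e^{-\eta^2T}$ and $\tr\omega\Pi_{\bx}\le e^{-(\Psi'-O(\eta))T}$.
\item For all $0\le B\le\1$,
\begin{equation}\label{eq:change}
\tr BW_{\bx}\ge e^{-(c+O(\eta))T}\,\tilde p^n(\bx)\big(\tr B\tau^{\bx}-e^{-\eta^2T/2}\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $|\mc X|\tilde p(x)=1+(1+\beta)\eps a_x+o(\eps)$. Under $\tilde p^n$, the variables $\log(\tilde p^n/p^n)$ and $\log(|\mc X|^np^n)$ therefore have means $(\beta^2A+o(1))T$ and $((1+2\beta)A+o(1))T$, and variances $O(T)$. Let $\mc T$ consist of the strings for which they are within $\eta T$ of $\beta^2AT$ and $(1+2\beta)AT$, and for which $\bx_J$ and $\bx_{\bar J}$ are balanced. Chebyshev's inequality gives $\tilde p^n(\mc T)\to1$. The definition gives (i), and it bounds $\tilde p^n$ from below on $\mc T$, which yields the bound on $|\mc T|$.

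By Proposition~\ref{prop:local}(iii), for $\bx\in\mc T$,
\[
\log\tr(\tau^{\bx})^{1\pm\eta}\omega^{\mp\eta}=(\pm\eta\Psi'+O(\eta^2))T .
\]
So for $L_\pm=(\Psi'\pm C\eta)T$, with a large constant $C$ independent of $\eta$,
\begin{equation}\label{eq:chernoff}
e^{\mp\eta L_\pm}\tr(\tau^{\bx})^{1\pm\eta}\omega^{\mp\eta}\le e^{-\eta^2T}.
\end{equation}
Now (ii) follows from Proposition~\ref{prop:facts}(iii), with $\Pi_{\bx}=\{\tau^{\bx}\ge e^{L_-}\omega\}$.

For (iii), let $\rho=\bigotimes_{i\in\bar J}\rho^{x_i}$, and take spectral decompositions $\omega=\sum_aw_aG_a$ and $\tau^{\bx}=\sum_bt_bG_b'$. Inverting~\eqref{eq:tilt} gives $\rho=e^{\lambda D_\alpha(\rho\|\omega)}\omega^{\lambda/2}(\tau^{\bx})^{1-\lambda}\omega^{\lambda/2}$. Hence
\[
\mc E_\omega(\rho)=e^{\lambda D_\alpha(\rho\|\omega)}\sum_{a,b}(t_b/w_a)^{-\lambda}\,t_bG_aG_b'G_a .
\]
The operators $t_bG_aG_b'G_a$ are positive and sum to $\mc E_\omega(\tau^{\bx})$. By Markov's inequality and~\eqref{eq:chernoff}, those with $t_b/w_a>e^{L_+}$ have total trace at most $e^{-\eta^2T}$. Dropping them, we get
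\[
\tr B\mc E_\omega(\rho)\ge e^{\lambda D_\alpha(\rho\|\omega)-\lambda L_+}\big(\tr B\mc E_\omega(\tau^{\bx})-e^{-\eta^2T}\big).
\]
Here $\lambda D_\alpha(\rho\|\omega)=(\Psi+O(\eta))T$. The pinching inequality gives $\mc E_\omega(\tau^{\bx})\ge e^{-o(T)}\tau^{\bx}$, because $\log n=o(T)$. Finally $p^n(\bx)\ge e^{-(\beta^2A+\eta)T}\tilde p^n(\bx)$, and~\eqref{eq:change} follows.
\end{IEEEproof}

On the positions in $J$, the adversary makes a binary measurement. Fix an orthogonal basis $(O_j)$ of the Hermitian operators on $E$ with $\|O_j\|_2=\frac12$. Fix a constant $b$ with $\|\rho^x-\rho_E\|_1\le b\eps=:\delta$ for all $x$. The measurement with elements $\frac12(\1\pm(O_j-\tr O_j\rho_E))$ gives a uniform sign on $\rho_E$. On $\rho^x$ it gives a sign with mean $\delta v^j(x)$, where
\[
v^j(x)=\delta^{-1}\tr O_j(\rho^x-\rho_E)=b^{-1}\tr O_j\Delta_x+o(1),\qquad |v^j(x)|\le1 .
\]
Write $v^j_{\bx}=(v^j(x_i))_{i\in J}$. We order the basis so that $\tr O_1\Delta_x\ne0$ for some $x$. Then $\ip{v^1_{\bx}}{v^1_{\bx}}$ is bounded away from zero on $\mc T$.

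Let $f$ be any hash function. Apply the $j$-th measurement at every position in $J$, and apply $\mc E_\omega$ on $\bar J$. Each bin $z$ then gives an instance of~\eqref{eq:xi}, with the vectors $v^j_{\bx}$ and operators $W_{\bx}$ for $\bx\in f^{-1}(z)$, and with $W=\omega/M$. By data processing,
\begin{equation}\label{eq:sumxi}
\sum_z\xi_z\le2d(\rho^f,\rho^{\rm id}),\qquad\sum_zw_z=2 .
\end{equation}
We have $\delta\to0$ and $t=m\delta^2=(\eta b^2+o(1))T$. We use Theorem~\ref{thm:verify} with a parameter much smaller than $\eta$. It then applies to any prescribed positive overlap threshold and to sets of size $e^{T/\eta}$, with the right side $e^{\eta T}\xi+e^{-T/\eta}w$.

Let $\mc C_z=f^{-1}(z)\cap\mc T$. Call $z$ \emph{heavy} if $p^n(\mc C_z)\ge2/M$, and \emph{light} otherwise. Suppose first that $\sum_{z\text{ heavy}}\tilde p^n(\mc C_z)\ge\frac12$. By~\eqref{eq:change} with $B=\1$, the event that $Z$ is heavy has probability at least $e^{-(c+O(\eta))T}$ under $\rho^f$. Under $\rho^{\rm id}$ its probability is at most half as large. With Proposition~\ref{prop:facts}(ii), we conclude that
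\begin{equation}\label{eq:heavy}
\min\{d(\rho^f,\rho^{\rm id}),\,P(\rho^f,\rho^{\rm id})^2\}\ge e^{-(c+O(\eta))T}.
\end{equation}
Otherwise, writing $\sum'$ for the sum over light $z$ and $\bx\in\mc C_z$, we have
\begin{equation}\label{eq:light}
\sideset{}{'}\sum\tilde p^n(\bx)\tr\tau^{\bx}\Pi_{\bx}\ge\frac12-o(1).
\end{equation}
For light $z$, Lemma~\ref{lem:tilt}(i) gives $|\mc C_z|\le e^{(r-(1+2\beta)A+2\eta)T}$. We set $N_z=\sum_{\bx\in\mc C_z}\Pi_{\bx}$. This operator counts the adversary's candidates in bin $z$.

\begin{proofof}{Theorem~\ref{thm:trace}, converse}
Let $\ell=|r-(1+2\beta)A-\Psi'|^+$. We show that every $f$ satisfies
\begin{equation}\label{eq:goal}
d(\rho^f,\rho^{\rm id})\ge e^{-(c+\ell/2+O(\eta))T}.
\end{equation}
By~\eqref{eq:heavy}, we may assume that~\eqref{eq:light} holds for every $J$. By Lemma~\ref{lem:tilt}(ii), we can choose $\Lambda=e^{(\ell+O(\eta))T}$ so that $\tr\omega N_z\le\Lambda e^{-\eta T}$ for all light $z$. Let $G_z=\{N_z\le\Lambda\1\}$ and $G_z^\perp=\1-G_z$. Then
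\begin{equation}\label{eq:markov}
\tr\omega G_z^\perp\le e^{-\eta T}.
\end{equation}
The pinching inequality gives $\Pi_{\bx}\le2G_z\Pi_{\bx}G_z+2G_z^\perp$. So one of the following two cases occurs.

\emph{Case 1: for some $J$, $\sum'\tilde p^n(\bx)\tr\tau^{\bx}G_z\Pi_{\bx}G_z\ge\frac1{10}$.} Here the list of candidates is short, and the adversary checks all of them. The operators $B_{\bx}=\Lambda^{-1/2}G_z\Pi_{\bx}G_z$ satisfy
\[
\sum_{\bx\in\mc C_z}B_{\bx}^2\le G_zN_zG_z/\Lambda\le\1 .
\]
Apply Theorem~\ref{thm:verify}(b) to each light bin, using the first measurement. With~\eqref{eq:change} and~\eqref{eq:sumxi}, this gives
\[
\Lambda^{-1/2}e^{-(c+O(\eta))T}\le\sideset{}{'}\sum\tr B_{\bx}W_{\bx}\le2e^{\eta T}d(\rho^f,\rho^{\rm id})+2e^{-T/\eta}.
\]
For small $\eta$ the last term is negligible, and~\eqref{eq:goal} follows.

\emph{Case 2: for every $J$, $\sum'\tilde p^n(\bx)\tr\tau^{\bx}G_z^\perp\ge\frac1{10}$.} We show that the adversary can then produce a single guess that is correlated with the raw key. Let $\tau$ denote the state of $X^n$, $Z=f(X^n)$ and $E^n$ for the tilted source. The test $\sum_{z\text{ light}}\proj z\ox G_z^\perp$ succeeds with probability at least $\frac1{10}$ on $\tau_{ZE^{\bar J}}$. By~\eqref{eq:markov}, it succeeds with probability at most $e^{-\eta T}$ on $\tau_Z\ox\omega$. So $D(\tau_{ZE^{\bar J}}\|\tau_Z\ox\omega)\ge\eta T/10-\log2$. Proposition~\ref{prop:local}(ii) and $\sum_x\Delta_x=0$ show that the one-letter marginal is $\tau_E=\rho_E+o(\eps)$. Therefore, for every $J$,
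\[
I(Z:E^{\bar J})_\tau=D(\tau_{ZE^{\bar J}}\|\tau_Z\ox\omega)-|\bar J|D(\tau_E\|\rho_E)\ge\eta T/11 .
\]

Next we use the chain rule along a random ordering of the positions, as in the area theorem of coding theory~\cite{AKB}. The systems $E_i$ are independent under $\tau$. Hence $I(E_i:Z|E^S)=I(E_i:ZE^S)$ for $i\notin S$, and this quantity increases with $S$. So, on average, each of the $|\bar J|$ terms of the chain rule is at most $I(E_i:ZE^{\bar J})$ with $i\in J$. It follows that some $J$ satisfies
\begin{equation}\label{eq:area}
\frac1m\sum_{i\in J}I(E_i:ZE^{\bar J})_\tau\ge\eta\eps^2/11 .
\end{equation}

Fix this $J$. Let $\Theta_{\bx}=\tilde p^n(\bx)\proj{f(\bx)}\ox\tau^{\bx}$ and $\Theta=\sum_{\bx}\Theta_{\bx}$. Let $\hat X^n$ be the outcome of the pretty good measurement~\cite{HW} on $ZE^{\bar J}$, with elements $\Theta^{-1/2}\Theta_{\hat\bx}\Theta^{-1/2}$. For each nonempty bin $z$, it is a measurement $(\Omega_{\hat\bx})_{\hat\bx\in f^{-1}(z)}$ on $E^{\bar J}$. For $i\in J$ we have
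\[
\tau_{E_iZE^{\bar J}}-\tau_E\ox\Theta=\sum_{\bx}(\tau^{x_i}-\tau_E)\ox\Theta_{\bx}.
\]
Thus~\eqref{eq:chi} gives
\[
I(E_i:ZE^{\bar J})_\tau\le\EE\,\tr\big[\tau_E^{-1/2}(\tau^{X_i}-\tau_E)\tau_E^{-1/2}(\tau^{\hat X_i}-\tau_E)\big],
\]
where the expectation refers to the tilted source. Proposition~\ref{prop:local}(ii) gives
$\tau^x-\tau_E=4b\eps\sum_jv^j(x)\mc L(O_j)+o(\eps)$. So the trace equals $\eps^2\sum_{j,l}\gamma_{jl}v^j(X_i)v^l(\hat X_i)+o(\eps^2)$ for some constants $\gamma_{jl}$. By~\eqref{eq:area},
\[
\sum_{j,l}\gamma_{jl}\,\EE\ip{v^j_{X^n}}{v^l_{\hat X^n}}\ge\eta/12 .
\]
Put $q=\eta/(24(1+\sum_{j,l}|\gamma_{jl}|))$. Overlaps have modulus at most $1$, so for some $j,l$,
\begin{equation}\label{eq:guess}
\Pr\big\{|\ip{v^j_{X^n}}{v^l_{\hat X^n}}|\ge q\big\}\ge q .
\end{equation}

We return to the true source. The adversary uses the $j$-th measurement on $J$, and measures $(\Omega_{\hat\bx})$ on $\bar J$ after pinching. For each $z$ and $\hat\bx$, apply Theorem~\ref{thm:verify}(a) with $u=v^l_{\hat\bx}$ and the scalar weights $\tr\Omega_{\hat\bx}W_{\bx}$ and $\tr\Omega_{\hat\bx}W$. The additional measurement does not increase the sums in~\eqref{eq:sumxi}. Let $B_{\bx}$ be the sum of the $\Omega_{\hat\bx}$ with $f(\hat\bx)=f(\bx)$ and $|\ip{v^j_{\bx}}{v^l_{\hat\bx}}|\ge q$. By~\eqref{eq:change} and~\eqref{eq:guess},
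\[
e^{-(c+O(\eta))T}(q-o(1))\le\sum_{\bx}\tr B_{\bx}W_{\bx}\le2e^{\eta T}d(\rho^f,\rho^{\rm id})+2e^{-T/\eta}.
\]
So~\eqref{eq:goal} holds in this case too.

It remains to choose the tilt. Let $\Gamma(s)=s(1+s)A+\Psi(s)$, let $s$ maximize $sr-\Gamma(s)$ on $[0,\frac12]$, and take $\beta=\lambda=s$. Then
\[
c+\ell/2=s\Gamma'(s)-\Gamma(s)+\tfrac12|r-\Gamma'(s)|^+ .
\]
We have $r=\Gamma'(s)$ if $0<s<\frac12$, $r\ge\Gamma'(s)$ if $s=\frac12$, and $r\le\Gamma'(s)$ if $s=0$. In each case $c+\ell/2=\sE_{\rm tr}(r)$. Letting $\eta\to0$ completes the proof.
\end{proofof}

\subsection{Examples}

\noindent\textbf{Example 1}\enspace Let $X$ be a uniform bit, seen through a binary symmetric channel with crossover probability $(1-\eps)/2$. Then $A=0$ and $K(\alpha)=\alpha/2$, and the total leakage is $I=T/2$ to leading order. Suppose that the trace distance must be at most $e^{-L}$, with $L/I>0$ fixed. By Theorem~\ref{thm:trace}, the best hash function gives up
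\[
n\log2-\log M=o(I)+\begin{cases}(\sqrt I+\sqrt L)^2,&L\le I,\\ 2I+2L,&L\ge I\end{cases}
\]
nats. The smoothing converse requires only $I+2\sqrt{IL}$. The term $2L$ is the entropy loss of the leftover hash lemma. In the limit~\eqref{eq:regime}, this loss cannot be avoided even though the source is known exactly.

\smallskip
\noindent\textbf{Example 2}\enspace Let $p(\pm)=(1\pm a\eps)/2$ and $\rho^\pm=\sigma\pm\frac\eps2(\ket0\bra1+\ket1\bra0)$, where $\sigma=\operatorname{diag}(u,1-u)$ and $0<u<1$. Then $A=a^2/2$ and $K(2)=1/(2\sqrt{u(1-u)})$. For large $r$,
\[
\sE_{\rm tr}(r)=\frac r2-\frac{3a^2}8-\frac1{4\sqrt{u(1-u)}} .
\]
This exceeds the limit of $\eps^{-2}E_{\rm un}$ by $a^2/8$.

\section{Security exponents under the purified distance and the relative entropy}\label{sec:pur}

For these two measures, the grouping of strings used above brings no gain, and two-universal hashing is optimal for every $r$.

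\begin{theorem}\label{thm:pur}
For every nearly perfect family and every $r\ge0$, in the limit~\eqref{eq:regime},
\begin{align*}
\lim\frac{-1}T\log\min_fD(\rho^f\|\rho^{\rm id})&=\lim\frac{-2}T\log\min_fP(\rho^f,\rho^{\rm id})\\
&=\sE_{\rm re}(r):=\max_{0\le s\le1}s\big(r-(1+s)A-K(1+s)\big).
\end{align*}
\end{theorem}

\begin{remark}
The critical rate of~\cite{LYH} corresponds to $r_c=3A+K(2)+K'(2)$. For $r\le r_c$, Theorem~\ref{thm:pur} is the local form of the result in~\cite{LYH}. The new range is $r>r_c$. There $\sE_{\rm re}(r)=r-2A-K(2)$, which is strictly below the smoothing bound.
\end{remark}

\begin{proofof}{Theorem~\ref{thm:pur}}
For $0<s\le1$, two-universal hashing satisfies
\[
\EE_f\,e^{sD_{1+s}(\rho^f\|\rho^{\rm id})}\le1+v^sM^se^{-snH_{1+s}(X|E)},
\]
where $v=e^{o(T)}$ is the number of distinct eigenvalues of $\rho_E^{\ox n}$; see~\cite{Hayashi2015} and~\cite[Lemma~4]{LYH}. The value $s=0$ is covered by $D(\rho^f\|\rho^{\rm id})\le\log M=e^{o(T)}$. By Proposition~\ref{prop:local}(v), we get $\EE_fD(\rho^f\|\rho^{\rm id})\le e^{-T\sE_{\rm re}(r)+o(T)}$. In view of~\eqref{eq:chi}, it remains to bound $P=P(\rho^f,\rho^{\rm id})$ from below for an arbitrary $f$.

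We use the attack of Section~\ref{sec:converse}, with any $J$ and the first measurement. Let $u=r-(1+\beta)^2A-\Psi'$. We claim that
\begin{equation}\label{eq:goalP}
P^2\ge e^{-(c+|c+u|^++O(\eta))T}.
\end{equation}
By~\eqref{eq:heavy}, we may assume~\eqref{eq:light}. For light $z$, the spectrum of $N_z$ lies in $[0,e^{(r+1)T}]$. Cover this range by $[0,e^{-T}]$ and $O(T)$ disjoint intervals of the form $(\Lambda/2,\Lambda]$. Apply the pinching inequality to $\Pi_{\bx}$ with the corresponding spectral projections of $N_z$. The lowest interval contributes $O(Te^{-T})$ to~\eqref{eq:light}, because $\Pi_{\bx}\le N_z$. Hence there is $\Lambda\le2e^{(r+1)T}$ such that the spectral projections $G_z$ of $N_z$ on $(\Lambda/2,\Lambda]$ satisfy
\[
\sideset{}{'}\sum\tilde p^n(\bx)\tr\tau^{\bx}G_z\Pi_{\bx}G_z\ge T^{-3}.
\]
By~\eqref{eq:change},
\[
S:=\sideset{}{'}\sum\tr G_z\Pi_{\bx}G_zW_{\bx}\ge e^{-(c+O(\eta))T}.
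\]

Let $G=\sum_{z\text{ light}}\proj z\ox G_z$. Let $g'$ and $g$ be its probabilities in the real and the ideal state, after the adversary's measurement and pinching. These two states have purified distance at most $P$. Clearly $g'\ge S$. Since $G_z\le2N_z/\Lambda$, Lemma~\ref{lem:tilt} gives
\[
g\le\frac2{M\Lambda}\sum_{\bx\in\mc T}\tr\omega\Pi_{\bx}\le\Lambda^{-1}e^{(u+O(\eta))T}.
\]
If $g'\ge4g$, then Proposition~\ref{prop:facts}(ii) gives $P^2\ge g'/8\ge S/8$, and~\eqref{eq:goalP} holds.

If $g'<4g$, apply Theorem~\ref{thm:verify}(b) in each light bin to the compressed operators $G_zW_{\bx}G_z$ and $G_zWG_z$, with $B_{\bx}=\Lambda^{-1/2}G_z\Pi_{\bx}G_z$. As before, $\sum_{\bx\in\mc C_z}B_{\bx}^2\le\1$. For the compressed operators, Proposition~\ref{prop:facts}(ii) gives $\sum_z\xi_z\le3\sqrt{2g}\,P$. Therefore
\[
S\le3e^{\eta T}\sqrt{2\Lambda g}\,P+2\sqrt\Lambda\,e^{-T/\eta}.
\]
For small $\eta$ the last term is negligible. So $P^2\ge e^{-(2c+u+O(\eta))T}$, and~\eqref{eq:goalP} holds again.

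Finally, let $\varphi(s)=sK(1+s)$ and $\Gamma(s)=s(1+s)A+\varphi(s)$. Let $s$ maximize $sr-\Gamma(s)$ on $[0,1]$, and take $\beta=s$ and $\lambda=s/(1+s)$. From $\varphi(s)=(1+s)\Psi(\lambda)$ we get $\varphi'(s)=\Psi+(1-\lambda)\Psi'$. Substituting in~\eqref{eq:cost} gives
\[
c=s\Gamma'(s)-\Gamma(s),\qquad c+u=r-\Gamma'(s).
\]
The optimality conditions for $s$ now give $c+|c+u|^+=\sE_{\rm re}(r)$. Letting $\eta\to0$ in~\eqref{eq:goalP} completes the proof.
\end{proofof}

\section{Conclusion and discussion}\label{sec:concl}

For nearly perfect keys, we have answered to leading order the two questions on privacy amplification raised in~\cite{LYH}. The answers depend on the security measure. Under the purified distance and the relative entropy, knowing the source does not improve the leading term of the exponent. Under the trace distance, it lowers the cost of the bias but not the cost of the leakage. Any general formula for the optimal trace-distance exponent must reduce to~\eqref{eq:main}, so it cannot be either of the expressions in~\eqref{eq:known}.

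The exponent of a fixed source is still unknown. Our test achieves precision $e^{-T/\eta}$ from a small fraction of the positions, and this is possible only because $\eps\to0$. For fixed $\eps$, the positions set aside cost a positive part of the exponent. In particular, we do not know whether random binning is exactly optimal at high rates for a uniform bit seen through a fixed binary symmetric channel. Our results also leave out rates that stay a constant below $\log|\mc X|$, where expurgation~\cite{Watanabe} and the arithmetic effects found in~\cite{LYH} can matter.

\appendix[Proof of Proposition~\ref{prop:local}]

For positive definite states $\rho$ and $\omega$, let $Y=\omega^{-\lambda/2}\rho\,\omega^{-\lambda/2}$, $\alpha=\frac1{1-\lambda}$ and $\tau=Y^\alpha/\tr Y^\alpha$. The quantities $D_\alpha(\rho\|\omega)$, $\tau$ and $\log\tr\tau^{1+\theta}\omega^{-\theta}$ are jointly real analytic in all their arguments. At $\rho=\omega$ we have $\tau=\omega$, and the first and third quantities vanish together with their first derivatives in $\rho$. We expand around $\rho=\omega=\rho_E$ and use $\rho_E\to\sigma>0$. This gives (ii), and the existence and analyticity of the limits in (i) and (iii).

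If $Y_0$ has eigenvalues $y_i>0$, the second-order term of $\tr(Y_0+H)^\alpha$ is
\[
\frac\alpha2\sum_{i,j}|H_{ij}|^2\,\frac{y_i^{\alpha-1}-y_j^{\alpha-1}}{y_i-y_j}.
\]
With $Y_0=\sigma^{1/\alpha}$ and $H=\sigma^{-\lambda/2}\Delta_x\sigma^{-\lambda/2}$, this yields the formula~\eqref{eq:AK}. The function $K$ is positive, since $g_\alpha>0$, and it is nondecreasing, since $D_\alpha$ is. The kernels $g_1$ and $g_2$ are the reciprocals of the logarithmic and the geometric mean, so $K(2)\ge2K(1)$. Thus $K$ is analytic, nondecreasing and not constant. Hence it is strictly increasing, which completes (i).

The derivative of $\log\tr\tau^{1+\theta}\omega^{-\theta}$ at $\theta=0$ is $D(\tau\|\omega)$. On the other hand, $\lambda D_\alpha(\rho\|\omega)=(1-\lambda)\log\tr Y^\alpha$, and therefore
\[
\frac{\mathrm d}{\mathrm d\lambda}\,\lambda D_\alpha(\rho\|\omega)=-\log\tr Y^\alpha+\alpha\tr\tau\log Y-\tr\tau\log\omega=D(\tau\|\omega).
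\]
Comparing the terms of second order in $\rho-\omega$ gives the last claim of (iii). Part (iv) is the scalar case of the same expansion, around the uniform distribution $\pi_X$.

For (v), consider $D_\alpha(\rho_{XE}\|\pi_X\ox\omega)$. At $\omega=\rho_E$ it is $O(\eps^2)$. By Pinsker's inequality, its minimizer is therefore of the form $\omega=\rho_E+\eps\Omega$ with $\Omega$ traceless and bounded. Let $k_\alpha(H)=\frac\alpha2\sum_{i,j}g_\alpha(\sigma_i,\sigma_j)|H_{ij}|^2$. For bounded traceless $\Omega$, and locally uniformly in $\alpha$,
\begin{align*}
\eps^{-2}D_\alpha(\rho_{XE}\|\pi_X\ox\omega)&=\frac1{|\mc X|}\sum_xk_\alpha(a_x\sigma+\Delta_x-\Omega)+o(1)\\
&=\alpha A+K(\alpha)+k_\alpha(\Omega)+o(1).
\end{align*}
The cross terms vanish because $g_\alpha(u,u)=1/u$, $\tr\Delta_x=0$, $\sum_xa_x=0$ and $\sum_x\Delta_x=0$. Since $k_\alpha\ge0$, the minimum over $\Omega$ agrees with the value at $\Omega=0$ up to $o(1)$. This proves (v).\hfill$\blacksquare$

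\begin{thebibliography}{99}

\bibitem{BBCM} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' {\em IEEE Transactions on Information Theory}, vol.~41, no.~6, pp.~1915--1923, 1995.

\bibitem{Renner} R.~Renner, ``Security of quantum key distribution,'' Ph.D. thesis, ETH Zurich, 2005.

\bibitem{LYH} K.~Li, Y.~Yao, and M.~Hayashi, ``Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification,'' {\em IEEE Transactions on Information Theory}, vol.~69, no.~3, 2023; arXiv:2111.01075.

\bibitem{Hayashi2015} M.~Hayashi, ``Precise evaluation of leaked information with secure randomness extraction in the presence of quantum attacker,'' {\em Communications in Mathematical Physics}, vol.~333, no.~1, pp.~335--350, 2015.

\bibitem{Hayashi2013} M.~Hayashi, ``Tight exponential analysis of universally composable privacy amplification and its applications,'' {\em IEEE Transactions on Information Theory}, vol.~59, no.~11, pp.~7728--7746, 2013.

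\bibitem{Dupuis} F.~Dupuis, ``Privacy amplification and decoupling without smoothing,'' {\em IEEE Transactions on Information Theory}, vol.~69, p.~7784, 2023.

\bibitem{RT} B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493, 2026.

\bibitem{RC} B.~Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction,'' arXiv:2611.33270, 2026.

\bibitem{CGLQ} H.-C. Cheng, L.~Gao, S.-B. Li, and H.~Qiu, ``Exponential analysis for trace-distance errors in quantum information theory,'' arXiv:2611.34468, 2026.

\bibitem{Watanabe} S.~Watanabe, ``Expurgation exponent of leaked information in privacy amplification for binary sources,'' arXiv:1208.3017, 2012.

\bibitem{RTS} J.~Radhakrishnan and A.~Ta-Shma, ``Bounds for dispersers, extractors, and depth-two superconcentrators,'' {\em SIAM Journal on Discrete Mathematics}, vol.~13, no.~1, pp.~2--24, 2000.

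\bibitem{Gallager} R.~Gallager, {\em Information Theory and Reliable Communication}. John Wiley \& Sons, 1968.

\bibitem{Hayashi2002} M.~Hayashi, ``Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing,'' {\em Journal of Physics A}, vol.~35, p.~10759, 2002.

\bibitem{Audenaert} K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, L.~Masanes, A.~Ac\'in, and F.~Verstraete, ``Discriminating states: The quantum Chernoff bound,'' {\em Physical Review Letters}, vol.~98, p.~160501, 2007.

\bibitem{McCarthy} C.~A. McCarthy, ``$c_p$,'' {\em Israel Journal of Mathematics}, vol.~5, pp.~249--271, 1967.

\bibitem{ODonnell} R.~O'Donnell, {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some properties,'' {\em Journal of Mathematical Physics}, vol.~54, p.~122203, 2013.

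\bibitem{WWY} M.~M. Wilde, A.~Winter, and D.~Yang, ``Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,'' {\em Communications in Mathematical Physics}, vol.~331, pp.~593--622, 2014.

\bibitem{TF} K.~Takahashi and A.~Fujiwara, ``Information geometry of sandwiched R\'enyi $\alpha$-divergence,'' {\em Journal of Physics A}, vol.~50, p.~165301, 2017.

\bibitem{Welch} L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' {\em IEEE Transactions on Information Theory}, vol.~20, no.~3, pp.~397--399, 1974.

\bibitem{Delsarte} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' {\em Philips Research Reports Supplements}, no.~10, 1973.

\bibitem{HP} U.~Haagerup and G.~Pisier, ``Bounded linear operators between $C^*$-algebras,'' {\em Duke Mathematical Journal}, vol.~71, pp.~889--925, 1993.

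\bibitem{OZ} R.~O'Donnell and Y.~Zhao, ``On closeness to $k$-wise uniformity,'' in {\em Proceedings of APPROX/RANDOM}, 2018.

\bibitem{MO} M.~Mosonyi and T.~Ogawa, ``Quantum hypothesis testing and the operational interpretation of the quantum R\'enyi relative entropies,'' {\em Communications in Mathematical Physics}, vol.~334, pp.~1617--1648, 2015.

\bibitem{NS} M.~Nussbaum and A.~Szko\l a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' {\em The Annals of Statistics}, vol.~37, no.~2, pp.~1040--1057, 2009.

\bibitem{AKB} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' {\em IEEE Transactions on Information Theory}, vol.~50, no.~11, pp.~2657--2673, 2004.

\bibitem{HW} P.~Hausladen and W.~K. Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' {\em Journal of Modern Optics}, vol.~41, no.~12, pp.~2385--2390, 1994.

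\end{thebibliography}
\end{document}
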